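\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the Error Estimate for\\
Discrete Physics-informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete physics-informed neural networks (PINNs) solve an evolutionary
partial differential equation by training one network per time step. For
dissipative equations and Crank--Nicolson differencing, Chen, Shan and Li
bounded the error in terms of the time step, the training losses and the
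number of collocation points. However, their proof needs an auxiliary
semi-discrete solution, two energy estimates, two Gronwall-type recursions and
a quoted quadrature bound for the trained residual. This paper replaces these
by one energy identity, averaged over the collocation points, and one variance
computation. The only external result needed is the Sobolev embedding. We
obtain the estimate with the intended sampling rate $N_r^{-1/4}$, for every
time step, and with a constant that does not depend on the time step. Three
explicit examples show what the statement must contain and why the residual
should not be integrated.
\end{abstract}

\section{Introduction}

Evolutionary partial differential equations (PDEs) model diffusion, fluid flow
and phase separation, and physics-informed neural networks (PINNs)
\cite{raissi} are a widely used way to approximate their solutions. In a
discrete PINN, time is discretized by a classical scheme and a network in the
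space variable is trained at each time level. Chen, Shan and Li \cite{csl}
combined this idea with transfer learning; a conference version is
\cite{ijcai}. Their main theorem \cite[Theorem 4.1]{csl} bounds the $L^2$
error at time $t_n$ by a multiple of
\[
\sqrt{1+t_n}\,\Big(\tau^2+\max_{i\le n}\sqrt{\cL^i}+N_r^{-1/4}\Big),
\]
where $\tau$ is the time step, $\cL^i$ is the loss at step $i$, and $N_r$ is
the number of collocation points. (The last exponent is printed there without
its minus sign; see Remark~\ref{rem:reading}.)

The difficulty is that the two available facts concern different norms. The
equation is dissipative in $L^2(\Omega)$, while the loss controls the residual
only at the collocation points. The proof in \cite{csl} moves the loss to
$L^2(\Omega)$ by Monte Carlo quadrature. It then compares both the exact
solution and the networks with a third object, the exact solution of the time
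differencing scheme. However, the residual is an awkward integrand. It depends
on the sample through training, and it contains the factor $1/\tau$.

In this paper we go in the opposite direction. The proof has two ingredients:
\textbf{(a)} we move the dissipativity inequality to the collocation points,
where the loss already bounds the norm of the residual; and \textbf{(b)} we sum
a single energy identity up to the step at which the error is largest.
Quadrature is then applied only to functions that contain no factor $1/\tau$.

Our contributions are as follows.
\begin{itemize}
\item We give a complete proof of the estimate in less than a page. It uses no
auxiliary solution, no splitting of the error and no Gronwall inequality.
\item The proof includes the quadrature step, for networks trained on the
sample. Its constant is independent of $\tau$ under the smoothness assumption
of \cite{csl} alone.
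\item We show by example that this assumption does not control the $L^2$ norm
of the residual uniformly in $\tau$, even when every loss is zero.
\end{itemize}

\section{Related works}

\textbf{Discrete PINN.} Raissi et al.\ \cite{raissi} introduced discrete-time
PINNs. The estimate studied here is due to Chen, Shan and Li, who take the
dissipative setting from Xu et al.\ \cite{xu}. The proof in
\cite[Appendix A.3]{csl} is the only earlier proof of it that we know.
Convergence of minimizers of time-discrete losses is studied in
\cite{gazoulis,akrivis,jin}. Mu\~noz-Matute and Rojas \cite{munoz} give
estimates for minimum-residual time stepping under exact integration, and Zhou
et al.\ \cite{zhou} analyze a discrete-time random feature method by error
splitting and Gronwall's inequality. Our subject is the sampled loss of
networks that need not be minimizers.

\textbf{Energy estimates.} Direct error bounds for implicit schemes applied to
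dissipative problems are classical; see Dahlquist \cite{dahlquist}, Axelsson
\cite{axelsson} and, for the present scheme, Kraaijevanger \cite{kraai}.
Ingredient (b) is a standard device of this kind. Used in $L^2(\Omega)$, it
merges the two energy estimates of \cite{csl}, but it still requires the $L^2$
norm of the residual. Stability in a discrete inner product is familiar from
spectral collocation \cite{chqz}, and treating quadrature as a perturbation of
the underlying form is the idea of Strang's first lemma
\cite[Section 4.1]{ciarlet}. Ingredient (a) applies these ideas to a PINN loss
on random points.

\textbf{Random quadrature.} Mishra and Molinaro \cite{mishra} point out that
the usual Monte Carlo estimate does not apply directly to a trained residual.
De Ryck and Mishra \cite{deryck} deal with this by covering the parameter
space. We use instead the well-known formula for the mean square worst-case
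error of random points in a reproducing kernel Hilbert space
\cite[Section 3]{dks}. Lemma~\ref{lem:quad} is therefore not new, but we include
its proof.

\section{Numerical method}

\paragraph{Problem set-up}
Let $\Omega\subset\mathbb{R}^D$ be a bounded domain with smooth boundary, and
let $u$ solve
\begin{equation}\label{eq:evo}
u_t=\cN(u)\ \text{ in }[0,T]\times\Omega,\qquad
u(0,\cdot)=u_0,\qquad u=g\ \text{ on }[0,T]\times\partial\Omega .
\end{equation}
Here $\cN(w)=F\big(x,(\partial^\alpha w)_{|\alpha|\le m}\big)$ is a
differential operator, with $F$ smooth up to $\partial\Omega$. Regularity of
$F$ is used tacitly in \cite{csl}, both in the Taylor expansion and in the
quadrature step.

\subsection{Collocation points}
For points $x_1,\dots,x_{N_r}\in\Omega$ we write
\[
I(f)=\frac1{|\Omega|}\int_\Omega f\,dx,\qquad
Q(f)=\frac1{N_r}\sum_{j=1}^{N_r}f(x_j),\qquad
\norm{f}^2=I(f^2),\qquad \norm{f}_r^2=Q(f^2).
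\]
Thus $\norm{\cdot}$ is the $L^2$ norm up to the fixed factor $|\Omega|^{-1/2}$.

Put $s=\lfloor D/2\rfloor+1$. By the Sobolev embedding theorem
\cite[Section 5.6.3]{evans}, every $f\in H^s(\Omega)$ is continuous on
$\overline\Omega$ and satisfies $\sup|f|\le\kappa\norm{f}_{H^s}$, with $\kappa$
depending only on $\Omega$. So $Q-I$ is a bounded functional on $H^s(\Omega)$.
Its norm $W$ depends only on $\Omega$ and the points, and by definition
\begin{equation}\label{eq:W}
|Q(f)-I(f)|\le W\norm{f}_{H^s}\qquad\text{for all }f\in H^s(\Omega).
\end{equation}

\subsection{Discrete PINN}
Let $\tau=T/N_t$ and $t_n=n\tau$. The method of \cite{csl} first fits a
network $u_{\theta^0}$ to $u_0$, with mean square loss
$\cL^0=\norm{u_0-u_{\theta^0}}_r^2$. For $n=1,\dots,N_t$ it then trains
$u_{\theta^n}$, starting from the parameters $\theta^{n-1}$, on the loss
\begin{equation}\label{eq:loss}
\cL^n=\lambda_r\norm{\cR^n}_r^2+\lambda_b\cL_b^n,\qquad
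\cR^n=\frac{u_{\theta^n}-u_{\theta^{n-1}}}{\tau}
-\cN\Big(\frac{u_{\theta^n}+u_{\theta^{n-1}}}{2}\Big).
\end{equation}
Here $\lambda_r>0$, and $\lambda_b\cL_b^n\ge0$ is a boundary penalty. As in
\cite[equation (5)]{csl}, the points do not depend on $n$; points redrawn at
each step are treated in Remark~\ref{rem:redraw}. Nothing below depends on how
the parameters are found.

\section{Theoretical result}

We work under the two assumptions of \cite{csl}.

\begin{assumption}\label{ass1}
The operator is dissipative:
$\int_\Omega(w_1-w_2)\big(\cN(w_1)-\cN(w_2)\big)\,dx\le0$ for all $w_1,w_2$.
\end{assumption}

\begin{assumption}\label{ass2}
The solution $u(t,x)$ and the networks $u_{\theta^n}(x)$, $0\le n\le N_t$, are
smooth. They and their derivatives up to order $m+s+2$ are bounded in absolute
value by a number $B$.
\end{assumption}

The first assumption is used only when $w_1$ is the average of two consecutive
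exact states and $w_2$ is the average of the two corresponding networks. For
the heat equation, this case holds when the networks satisfy the boundary
condition exactly. The further condition $\int_\Omega w\,\cN(w)\,dx\le0$ in
\cite{csl} is the same condition when $\cN$ is linear, and we do not need it
otherwise.

The second assumption concerns each network separately. It gives no bound on
$(u_{\theta^n}-u_{\theta^{n-1}})/\tau$ that is uniform in $\tau$.

\begin{theorem}\label{thm:1}
Let $0<\delta<1$, and let $x_1,\dots,x_{N_r}$ be independent and uniformly
distributed in $\Omega$. With probability at least $1-\delta$, the following
holds for every time step and every sequence of networks. Under
Assumptions~\ref{ass1} and~\ref{ass2}, the error
$e^n=u(t_n,\cdot)-u_{\theta^n}$ satisfies
\begin{equation}\label{eq:main}
\norm{e^n}\le C\sqrt{1+t_n}\,
\Big(\tau^2+\max_{0\le i\le n}\sqrt{\cL^i}+N_r^{-1/4}\Big),
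\qquad n=1,\dots,N_t,
\end{equation}
where $C$ depends only on $B$ and on $\Omega,F,T,\lambda_r,\delta$.
\end{theorem}

Appendix~\ref{app:proof} contains the proof, and Table~\ref{tab:compare}
compares it with the original one.

\begin{remark}\label{rem:reading}
Theorem~\ref{thm:1} is \cite[Theorem 4.1]{csl} with one misprint corrected and
three points made explicit.
\begin{enumerate}
\item The last term is printed in \cite{csl} as $N_r^{1/4}$. In that form the
estimate holds for every choice of points, simply because $\norm{e^n}\le2B$.
The term arises there as the square root of $N_r^{-1/2}$, so the intended and
stronger claim is the one with $N_r^{-1/4}$.
\item The proof in \cite{csl} takes $u_{\theta^0}=u_0$. Then $\cL^0=0$ and our
maximum reduces to theirs, over $1\le i\le n$. Without that convention $\cL^0$
cannot be omitted (Section~\ref{sec:initial}).
\item The proof in \cite{csl} applies Monte Carlo quadrature to random points.
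We name the probability with which it succeeds.
\item The constant must depend on $T$ (Section~\ref{sec:time}). The proof in
\cite{csl} does not display this dependence, because it bounds
$\big(\frac{1+\tau}{1-\tau}\big)^n\ge e^{2t_n}$ by $1+6t_n$, which fails for
$t_n\ge1$. For strictly dissipative equations the dependence can be removed
(Remark~\ref{rem:strict}).
\end{enumerate}
\end{remark}

\begin{table}[ht]
\centering
\caption{The ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & Proof in \cite{csl} & This paper\\
\midrule
Exact solution of the time differencing scheme & assumed to exist & not used\\
Energy estimates & 2 & 1\\
Gronwall-type recursions & 2 & 0\\
Lemmas & 3 & 1\\
Restriction on the time step & $\tau<1$ & none\\
Quadrature bound & quoted & proved\\
Factor $1/\tau$ in the quadrature integrand & yes & no\\
\bottomrule
\end{tabular}
\end{table}

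\section{Explicit examples}

This section tests the statement on examples that can be computed by hand. In
all of them $\Omega=(0,1)$, $\cN=0$, $u=0$ and $\lambda_r=1$. The networks use
the activation $\tanh$ and vanish on $\partial\Omega$, so the boundary penalty
is zero. Let $\phi(x)=\tanh x+\tanh(1-x)-\tanh1$. This is a nonzero network
with $\phi(0)=\phi(1)=0$ and $|\phi|\le1$ on $\Omega$.

\subsection{The initial loss}\label{sec:initial}
Take $u_{\theta^n}=\phi$ for all $n\ge0$. Then $\cL^n=0$ for $n\ge1$, while
$\norm{e^n}=\norm{\phi}$ for all $\tau$ and $N_r$. So \eqref{eq:main} is false
without $\cL^0$.

\subsection{The end time}\label{sec:time}
Take $u_{\theta^n}=(t_n/T)\phi$. Then $B$ is independent of $T$, $\cL^0=0$,
$\cL^n\le T^{-2}$ and $\norm{e^{N_t}}=\norm{\phi}$. Letting $\tau\to0$ and
$N_r\to\infty$ in \eqref{eq:main} gives $C\ge\norm{\phi}\,T/\sqrt{1+T}$. Our
proof gives $C=O(\sqrt{1+T})$ for fixed $B$, which is therefore the right order
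as $T\to\infty$.

\subsection{The residual between the collocation points}
Fix any collocation points. The functions $\tanh(x-k)$, $1\le k\le N_r+3$, are
linearly independent, since their sets of complex poles are disjoint. Hence
some nonzero combination $\psi$ vanishes at $0$, at $1$ and at every $x_j$.
Scale $\psi$ so that Assumption~\ref{ass2} holds with $B=1$, and let
$u_{\theta^n}$ be $0$ for even $n$ and $\psi$ for odd $n$. Every loss is zero,
but $\norm{\cR^n}=\norm{\psi}/\tau$ for all $n\ge1$. So in the inequality
\[
\norm{\cR^n}^2\le\cL^n/\lambda_r+C_1N_r^{-1/2},
\]
which is used in the proof of \cite[Lemma A.2]{csl}, the constant $C_1$ must
grow like $\tau^{-2}$ although $B$ is fixed. Theorem~\ref{thm:1} applies to this
example with a constant independent of $\tau$.

\section{Conclusion}

We have given a short proof of the error estimate of Chen, Shan and Li for
discrete PINNs. On the collocation points, the loss bounds the residual
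directly, and the equation is dissipative up to a quadrature error. That error
accumulates over time in proportion to $t_n$ and is paid once more on returning
to $L^2(\Omega)$, which accounts for the term $\sqrt{1+t_n}\,N_r^{-1/4}$. Like
the original, the estimate is conditional: it does not assert that training
produces small losses or bounded derivatives.

\appendix
\section{Appendix}

\subsection{Table of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$I$, $\norm{\cdot}$ & Mean and root mean square over $\Omega$\\
$Q$, $\norm{\cdot}_r$ & Mean and root mean square over the collocation points\\
$W$ & Norm of $Q-I$ on $H^s(\Omega)$, where $s=\lfloor D/2\rfloor+1$\\
$\kappa$ & Constant of the embedding $H^s(\Omega)\subset C(\overline\Omega)$\\
$\bar u^i$ & $\frac12\big(u(t_i,\cdot)+u(t_{i-1},\cdot)\big)$\\
$\bar v^i$ & $\frac12(u_{\theta^i}+u_{\theta^{i-1}})$\\
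$\bar e^i$ & $\bar u^i-\bar v^i=\frac12(e^i+e^{i-1})$\\
$K$ & A sufficiently large constant depending only on $\Omega$, $F$ and $B$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Theoretical Analysis}\label{app:proof}

\subsubsection{Proof of Theorem \ref{thm:1}}

\begin{proof}
Put $d^i=\cN(\bar u^i)-\cN(\bar v^i)$. By the definition of $\cR^i$,
\begin{equation}\label{eq:err}
\frac{e^i-e^{i-1}}{\tau}=d^i+\sigma^i,\qquad\text{where}\quad
\sigma^i=\Big[\frac{u(t_i)-u(t_{i-1})}{\tau}-\cN(\bar u^i)\Big]-\cR^i .
\end{equation}
By Taylor's formula at $t_*=t_i-\tau/2$, the difference quotient in the bracket
is within $B\tau^2$ of $u_t(t_*)=\cN(u(t_*))$, and $\partial^\alpha\bar u^i$ is
within $B\tau^2$ of $\partial^\alpha u(t_*)$ for $|\alpha|\le m$. Since $F$ is
Lipschitz on bounded sets, the bracket has absolute value at most $K\tau^2$ at
every point. Hence \eqref{eq:loss} gives
\begin{equation}\label{eq:sigma}
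\norm{\sigma^i}_r\le K\tau^2+\sqrt{\cL^i/\lambda_r}.
\end{equation}

By Assumption~\ref{ass2} and the product and chain rules, $\bar e^id^i$ and
$(e^n)^2$ have $H^s$ norm at most $K$. Assumption~\ref{ass1} says that
$I(\bar e^id^i)\le0$. So \eqref{eq:W} gives
\begin{equation}\label{eq:transfer}
Q(\bar e^id^i)\le KW,\qquad \norm{e^n}^2\le\norm{e^n}_r^2+KW.
\end{equation}

Multiply \eqref{eq:err} by $2\tau\bar e^i$ and average over the collocation
points:
\begin{equation}\label{eq:energy}
\norm{e^i}_r^2-\norm{e^{i-1}}_r^2
=2\tau Q(\bar e^id^i)+2\tau Q(\bar e^i\sigma^i)
\le2\tau KW+2\tau\norm{\bar e^i}_r\norm{\sigma^i}_r .
\end{equation}
Let $E=\max_{0\le i\le n}\norm{e^i}_r$ and
$S=\tau\sum_{i=1}^n\norm{\sigma^i}_r$. Summing \eqref{eq:energy} up to the
index at which $E$ is attained, we get
\[
E^2\le\cL^0+2Kt_nW+2ES\le\cL^0+2Kt_nW+\tfrac12E^2+2S^2 .
\]
With \eqref{eq:transfer}, this yields, for any choice of points,
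\begin{equation}\label{eq:final}
\norm{e^n}^2\le E^2+KW\le2\cL^0+4S^2+K(1+4t_n)W .
\end{equation}
By \eqref{eq:sigma},
$S\le t_n\big(K\tau^2+\max_{1\le i\le n}\sqrt{\cL^i/\lambda_r}\big)$, and
$t_n\le\sqrt{T}\sqrt{1+t_n}$. By Lemma~\ref{lem:quad} and Markov's inequality,
$W\le\kappa(\delta N_r)^{-1/2}$ with probability at least $1-\delta$. This
event involves only the points. Taking square roots in \eqref{eq:final} gives
\eqref{eq:main}.
\end{proof}

\subsubsection{The Lemma in the Proof of Theorem \ref{thm:1}}

\begin{lemma}\label{lem:quad}
If $x_1,\dots,x_{N_r}$ are independent and uniform in $\Omega$, then
$\mathbb{E}\,W^2\le\kappa^2/N_r$.
\end{lemma}

\begin{proof}
In the Hilbert space $H^s(\Omega)$, let $k_x$ represent the functional
$f\mapsto f(x)$ and let $h$ represent $I$. Then $\norm{k_x}_{H^s}\le\kappa$.
The map $x\mapsto k_x$ is weakly continuous into a separable space, hence
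measurable, and $\mathbb{E}\,k_{x_j}=h$ because $\mathbb{E}f(x_j)=I(f)$ for
each $f$. The vectors $k_{x_j}-h$ are thus independent with mean zero, so
\[
\mathbb{E}\,W^2
=\mathbb{E}\,\Big\|\frac1{N_r}\sum_{j=1}^{N_r}(k_{x_j}-h)\Big\|_{H^s}^2
=\frac{\mathbb{E}\norm{k_{x_1}}_{H^s}^2-\norm{h}_{H^s}^2}{N_r}
\le\frac{\kappa^2}{N_r}.\qedhere
\]
\end{proof}

\subsection{Two Variants}

Neither remark is needed for Theorem~\ref{thm:1}.

\begin{remark}[Strict dissipativity]\label{rem:strict}
Suppose that $I(\bar e^id^i)\le-a\norm{\bar e^i}^2$ for some $a>0$. By
Poincar\'e's inequality, this holds for the heat equation with exact boundary
values. Applying \eqref{eq:W} to $\bar e^id^i+a(\bar e^i)^2$ gives
$Q(\bar e^id^i)\le-a\norm{\bar e^i}_r^2+(1+a)KW$. Also
$Q(\bar e^i\sigma^i)\le a\norm{\bar e^i}_r^2+\norm{\sigma^i}_r^2/(4a)$.
Summing the identity in \eqref{eq:energy} and using \eqref{eq:transfer}, we get
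\[
\norm{e^n}^2\le\cL^0+\frac{t_n}{2a}\max_{1\le i\le n}\norm{\sigma^i}_r^2
+\big(1+2(1+a)t_n\big)KW .
\]
Hence \eqref{eq:main} holds with $C$ depending on $a$ in place of $T$.
\end{remark}

\begin{remark}[Points redrawn at each step]\label{rem:redraw}
Suppose that step $i$ uses its own sample of $N_r$ independent uniform points,
with worst-case error $W_i$. As in the proof in \cite{csl}, take
$u_{\theta^0}=u_0$ and allow the constant to depend on the regularity of the
residuals, here through $K_R=\max_i\norm{(\cR^i)^2}_{H^s}$. The derivation of
\eqref{eq:final} applies with $I$ in place of $Q$ and with $W=0$. It gives
$\norm{e^n}\le2\tau\sum_{i=1}^n\norm{\sigma^i}$. Applying \eqref{eq:W} to
$(\cR^i)^2$ gives
\[
\norm{\sigma^i}\le K\tau^2+\sqrt{\cL^i/\lambda_r}+\sqrt{K_RW_i}.
\]
By Lemma~\ref{lem:quad} and Jensen's inequality,
$\tau\sum_{i=1}^{N_t}\sqrt{W_i}$ has mean at most $T\sqrt\kappa\,N_r^{-1/4}$.
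For each fixed $\tau$, Markov's inequality now gives \eqref{eq:main} for all
$n$ with probability at least $1-\delta$, with $C$ depending also on $K_R$.
\end{remark}

\end{document}
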